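\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\R{\mathbb{R}}
\newcommand\BP{\mathbb{P}}
\newcommand\In{\operatorname{In}}
\newcommand\Jn{\mathsf{Join}}
\newcommand\Ex{\mathsf{Ext}}
\newcommand\Nw{\mathsf{New}}
\newcommand\algo[1]{\begin{center}\framebox{\begin{minipage}{5.7in}#1\end{minipage}}\end{center}}

\title{Identifiability and Unmixing of Discontinuous Parse Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unsupervised learning of mildly context-sensitive grammars, in which a phrase may consist of up to $F$ separate pieces. Do sentences determine their parse trees, and can the grammar be found efficiently? For every fixed $F$ we answer yes to both questions, under two rank conditions on the rules that introduce words. Sentences of at most $3F$ words determine the grammar up to a change of basis, and a polynomial-time algorithm estimates it from polynomially many unparsed sentences. We need no anchor words, no limit on ambiguity, and no assumption on the rules that combine two phrases. The conditions hold after a small random perturbation of any grammar with $k$ nonterminals of each fan-out and at least $CF^2k$ linearly independent preterminals, where $C$ is an absolute constant. The algorithm builds signed combinations of words on which the unwanted parse trees evaluate to zero.
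\end{abstract}

\section{Introduction}

Natural languages contain crossing dependencies that context-free grammars cannot describe \cite{shieber}. The standard remedy is to let a phrase occupy several separate intervals of the sentence. This leads to linear context-free rewriting systems (LCFRSs) \cite{vwj}, also known as multiple context-free grammars \cite{seki}, the usual formalization of mild context-sensitivity. Probabilistic LCFRSs are induced from raw text by local optimization of the likelihood \cite{yang}. We ask whether the text determines the parse trees at all, and whether an efficient algorithm can be guaranteed to find them.

Hsu, Kakade and Liang \cite{hkl} raised these two questions for probabilistic context-free grammars (PCFGs) and dependency models. They located the difficulty in the unobserved topology: each moment of the data is a sum over many trees. Their numerical test reported that PCFG parameters are not identifiable. Their \emph{unmixing} method separates the trees by inverting a known linear system, and it applies to two restricted models in which left and right children are generated by one shared matrix.

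Other guarantees rest on extra supervision or special structure. Spectral learning works when the topologies are given \cite{cohen}; without them it leads to a low-rank completion problem with no efficient guarantee \cite{bailly}. Parley, Cagnetta and Wyart study context-free grammars of uniform depth \cite{parley}. Yoshinaka learns substitutable multiple context-free languages as sets of strings \cite{yoshinaka}. The closest results are those of Clark and Fijalkow for PCFGs \cite{cf} and of Clark for a class of well-nested LCFRSs \cite{clark}. They prove that an estimator is consistent when each nonterminal has an \emph{anchor}, a yield that identifies it, and the ambiguity of the grammar is restricted. Some assumption is to be expected, since even hidden Markov models are as hard to learn as noisy parity \cite{mr}.

We prove identifiability, and give an algorithm with polynomial time and sample complexity, for binary LCFRSs of any fixed fan-out under rank conditions alone. To our knowledge this is the first such guarantee for learning mildly context-sensitive parse trees from sentences. It covers grammars in which every sentence has every possible parse. It also holds in a smoothed model like the one used for tensor decompositions \cite{bcmv}, with a vocabulary only linear in the number of nonterminals.

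The main idea is to manufacture anchors in the spirit of \cite{cf,clark} instead of assuming them. Moments are multilinear, so they can be evaluated on signed combinations of words. Once some rules are known, we solve linear equations for combinations that take part in just one step of one tree. A sentence made of these synthetic words reveals a new rule, which in turn allows better synthetic words. To start the process we decompose the three-word moment with a scaling iteration. This iteration adapts tensor scaling \cite{bgoww} and the known link between slice rank and instability \cite{blasiak,derksen}.

\section{Notation}

Let $[n]=\{1,\dots,n\}$ and let $e_i$ be the $i$-th standard basis vector. We write $\|\cdot\|$ for the Euclidean norm of any array, $\sigma_i(A)$ for the $i$-th largest singular value, and $A^\dagger$ for the pseudoinverse. If $g\colon\R^d\times\R^d\to\R^k$ is bilinear and $\lambda\in\R^k$, then $\lambda\cdot g$ is the $d\times d$ matrix of the form $\lambda\cdot g(x,y)$.

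The fan-out $F\ge2$ is fixed. Below, $d$ is the vocabulary size, $\sigma$ is a nondegeneracy parameter and $\delta$ is a failure probability. A quantity is \emph{moderate} if it is bounded by a polynomial in $d,1/\sigma,1/\delta$ that depends only on $F$. A matrix is \emph{well conditioned} if it has full rank and both it and its pseudoinverse have moderate norm. \emph{With high probability} means that the failure probability can be made smaller than the reciprocal of any given moderate quantity, by enlarging the moderate bounds in the conclusion.

\section{Parsing models}

\subsection{Discontinuous constituency models}

A sentence is a sequence $\mathbf x=(x_1,\dots,x_L)$ with $L\ge2$ and $x_i\in\{e_1,\dots,e_d\}$. The \emph{blocks} of a set $S\subseteq[L]$ are its maximal intervals. A \emph{topology} is a binary tree of subsets of $[L]$, each with at most $F$ blocks. Its root is $[L]$, its leaves are the singletons, and each internal node is the disjoint union of its two children. For example, splitting $[4]$ into $\{1,3\}$ and $\{2,4\}$ describes two crossing dependencies.

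A leaf has \emph{type} $0$ and carries a word. The root has type $\top$ and carries the start symbol. Any other node has type $j\in[F]$, its number of blocks, and carries one of $k$ \emph{states}, the nonterminals of fan-out $j$. We assume $k\ge6$. Put $W_0=\R^d$, $W_\top=\R$, and $W_j=\R^k$ for $j\in[F]$.

The \emph{shape} of a split $S=S'\sqcup S''$ with $\min S\in S'$ consists of the three types and a string. To get the string, mark each position from $\min S$ to $\max S$ as belonging to $S'$, to $S''$ or to a gap, and collapse runs of equal marks. A \emph{grammar} $\theta=(B_\rho)$ has one \emph{rule} for each shape $\rho$, which is a bilinear map from the spaces of the two children to the space of the parent.

In a \emph{probabilistic} grammar, $B_\rho(e_s,e_{s'})_{s''}$ is the probability that state $s''$ is rewritten with shape $\rho$ into $s$ and $s'$. These probabilities sum to one for each state and for the start symbol. Rewriting from the start symbol defines the joint probability $\BP_\theta(\mathbf x,t)$ of a sentence and a topology. (A derivation that never ends counts as an infinitely long sentence.) This is a binary LCFRS whose components are nonempty, ordered and nonadjacent.

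For any vectors $y_1,\dots,y_L\in\R^d$, define inside vectors by
\begin{equation}\label{inside}
\In(\{i\})=y_i,\qquad \In(S)=\sum_{S=S'\sqcup S''}B_\rho\bigl(\In(S'),\In(S'')\bigr),
\end{equation}
where $\rho$ is the shape of the split and only sets with at most $F$ blocks occur. The \emph{observed moments} are $\mu_L(y_1,\dots,y_L)=\In([L])$. Expanding \eqref{inside} gives one term for each topology. For a probabilistic grammar,
\[
\mu_L(y_1,\dots,y_L)=\mathbb E\Bigl[\mathbb I[\mathbf x\text{ has length }L]\prod_{i=1}^L y_i\cdot x_i\Bigr].
\]
We also call the vectors $y_i$ words, and their sequence a sentence.

\subsection{Kinds of rules}

The rule that rewrites the start symbol into two words is $\mu_2$, so it is observed directly. The others are of four kinds.

\paragraph{Pair rules.} Two words form a node of type 1 if they are adjacent and of type 2 otherwise. We call these rules $g_1,g_2\colon\R^d\times\R^d\to\R^k$.

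\paragraph{Root rules.} A word $y$ and a phrase with inside vector $u$ form the root. The value is $\alpha(y)\cdot u$ if $y$ is last, $\beta(y)\cdot u$ if it is first, and $\gamma(y)\cdot u$ otherwise. Here $\alpha,\beta,\gamma\in\R^{k\times d}$.

\paragraph{Chain rules.} A word $y$ and a phrase $u$ of type $j$ form the phrase $R_\rho(y)u$, where $R_\rho(y)\in\R^{k\times k}$ is linear in $y$. The word joins two blocks, extends a block, or starts a new block. We call these groups of rules $\Jn_j$, $\Ex_j$ and $\Nw_j$. Their parent types are $j-1$, $j$ and $j+1$. There are at most $\sum_{j\le F}4j\le3F^2$ chain rules.

\paragraph{Phrasal rules.} Two phrases form a larger phrase or the root.

\medskip
In grammar induction the leaves usually carry one of $p$ \emph{preterminals}, which emit words through a matrix $O\in\R^{d\times p}$ \cite{yang}. This is the special case in which each word argument $y$ enters the rules through $O^\top y$.

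\section{Identifiability}

As with weighted automata, the basis of the hidden states cannot be observed.

\begin{definition}[Equivalence]
Grammars $\theta$ and $\theta'$ are \emph{equivalent} if there are invertible maps $G_j$ on $W_j$, equal to the identity for types $0$ and $\top$, such that $B'_\rho(G_iu,G_jv)=G_lB_\rho(u,v)$ for every shape $\rho$ with child types $i,j$ and parent type $l$.
\end{definition}

The maps $G_j$ cancel along each edge of a topology, so equivalent grammars have the same $\BP(\mathbf x,t)$ and parse every sentence in the same way. Equivalence is the most that one can identify. If all rule probabilities are positive, then any $G_j$ close to the identity with $G_j\mathbf 1=\mathbf 1$ give another probabilistic grammar.

\subsection{Rank conditions}

Let $D=75F^2k$. A \emph{low-rank coefficient} $\Lambda$ consists of vectors $\lambda_\alpha,\lambda_\beta,\lambda_\gamma\in\R^k$ and, for each chain rule $\rho$, a matrix $\Lambda_\rho\in\R^{k\times k}$ of rank at most 12. It defines the linear functional
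\[
\ell_\Lambda(y)=\lambda_\alpha\cdot\alpha(y)+\lambda_\beta\cdot\beta(y)+\lambda_\gamma\cdot\gamma(y)+\sum_\rho\langle\Lambda_\rho,R_\rho(y)\rangle .
\]

\begin{definition}[Nondegeneracy]
For $0<\sigma\le1$, a probabilistic grammar is \emph{$\sigma$-nondegenerate} if
\begin{enumerate}
\item[(i)] $\sigma_{3D}(\lambda\cdot g_j)\ge\sigma\|\lambda\|$ for $j=1,2$ and all $\lambda\in\R^k$;
\item[(ii)] $\|\ell_\Lambda\|\ge\sigma\|\Lambda\|$ for every low-rank coefficient $\Lambda$.
\end{enumerate}
\end{definition}

Condition (i) says that the states differ in many directions in the word pairs that they produce. Condition (ii) is weaker than linear independence of all entries of the chain rules, which would need $d\ge k^2$. A well conditioned change of basis preserves both conditions, with $\sigma$ divided by a moderate factor.

\subsection{Identifiability of discontinuous constituency models}

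\begin{theorem}[Identifiability]\label{thm:id}
Let $\theta$ be $\sigma$-nondegenerate for some $\sigma>0$. Let $\theta'$ be any grammar with real weights and the same $F,k,d$. If the two grammars give the same weight to every sentence of at most $3F$ words, then they are equivalent.
\end{theorem}

The length is optimal to within one word, since a phrasal rule whose parent and children all have type $F$ occurs in no sentence shorter than $3F-1$. The phrasal rules are unrestricted and may be zero. The theorem therefore applies to well-nested grammars, which for $F=2$ generate the tree-adjoining languages.

The next theorem shows that the rank conditions hold almost everywhere, and with a polynomial margin.

\begin{theorem}[Smoothed grammars]\label{thm:smooth}
Take any probabilistic grammar with $p\ge15D$ preterminals and emission matrix $O$ of rank $p$. Add independent uniform $[0,\eta]$ noise, $0<\eta\le1$, to the probability of each production with a preterminal child, and renormalize. With probability at least $1-\delta$ the result is $\sigma$-nondegenerate with $\sigma=\sigma_p(O)^2(\eta\delta/p)^{C}$, where $C$ is an absolute constant.
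\end{theorem}

The proofs are in Appendices \ref{app:id} and \ref{app:ball}. The first uses the algorithm that we describe next.

\section{Unmixing algorithm}

\begin{theorem}[Learning]\label{thm:learn}
Fix $F$. There is a randomized algorithm that takes $k$, $\delta$ and $N$ independent sentences from a $\sigma$-nondegenerate grammar $\theta$, and runs in time polynomial in $N$ and $d$. If $N\ge\operatorname{poly}(d,1/\sigma,1/\epsilon,1/\delta)$, then with probability at least $1-\delta$ its output $\hat\theta$ is equivalent to a grammar within entrywise $\ell_1$ distance $\epsilon$ of $\theta$. In that case, for every $n$,
\[
\sum_{\mathbf x\text{ of length}\le n}\ \sum_t\bigl|\BP_{\hat\theta}(\mathbf x,t)-\BP_\theta(\mathbf x,t)\bigr|\le(1+\epsilon)^n-1 .
\]
\end{theorem}

Here $\BP_{\hat\theta}$ denotes the weight under $\hat\theta$, whose rules may have negative entries. Let $K=\ker\gamma$. A word in $K$ cannot be a child of the root unless it is first or last, so we treat these words before the others.

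\algo{\textsc{Unmix}:\\
1. From $\mu_3$, find the root rules and most of the pair rules (Section \ref{sec:three}).\\
2. First pass: find the chain rules on $K$ (Section \ref{sec:chain}).\\
3. Complete the pair rules (Section \ref{sec:second}).\\
4. Second pass: find the chain rules on $\R^d$ (Section \ref{sec:second}).\\
5. Find the phrasal rules (Section \ref{sec:phrasal}).}

After Lemma \ref{lem:shrink} we describe the steps in terms of exact quantities. Appendix \ref{app:learn} accounts for the errors and proves Theorem \ref{thm:learn}.

\subsection{Three-word sentences}\label{sec:three}

There are three topologies on three words, and
\begin{equation}\label{three}
\mu_3(x,y,z)=\alpha(z)\cdot g_1(x,y)+\beta(x)\cdot g_1(y,z)+\gamma(y)\cdot g_2(x,z).
\end{equation}
Thus $\mu_3$ vanishes on $\ker\beta\times\ker\gamma\times\ker\alpha$. Because of the third, discontinuous term, fixing any one argument at random leaves a matrix of high rank. We find the kernels by repeatedly shrinking the heaviest direction. Suppose that $\|\hat\mu_3\|\le1$ and $\|\hat\mu_3-\mu_3\|\le\epsilon_0<1/2$.

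\algo{\textsc{Shrink}$(\hat\mu_3,\epsilon_0)$:\\
1. Set $A_1=A_2=A_3=I$. Throughout, let $U(x,y,z)=\hat\mu_3(A_1x,A_2y,A_3z)$.\\
2. While $\|U\|>2\epsilon_0$: find $i$ and a unit vector $v$ such that putting $v$ in argument $i$ of $U$ leaves a matrix of largest norm, and replace $A_i$ by $A_i(I-\frac12vv^\top)$.\\
3. Return the spans $Y_i$ of the left singular vectors of $A_i$ with singular value $\ge\epsilon_0^{1/4}$.}

\begin{lemma}[Root subspaces]\label{lem:shrink}
\textsc{Shrink} stops within $11k\ln(1/\epsilon_0)$ iterations. From its output, singular value decompositions give the row spaces of $\alpha,\beta,\gamma$ with error at most a moderate multiple of $\epsilon_0^{1/4}$.
\end{lemma}

\begin{proof}
The $A_i$ are invertible contractions. So $U$ is within $\epsilon_0$ of a form that vanishes on a product of three subspaces of codimension $k$. In orthonormal bases adapted to these subspaces, all but $\epsilon_0^2$ of $\|U\|^2$ lies in $3k$ slices. While $\|U\|>2\epsilon_0$, some slice therefore has squared norm at least $\|U\|^2/(4k)$. An iteration removes three quarters of the squared norm of the best slice, so it multiplies $\|U\|$ by at most $e^{-1/(11k)}$. This bounds the number of iterations.

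Each iteration halves $\prod_i\det A_i$. Hence at most $44k\ln2\le31k$ singular values are below $\epsilon_0^{1/4}$, and the codimensions of the $Y_i$ sum to at most $31k$. On $Y_1\times Y_2\times Y_3$, the norm of $\mu_3$ is at most $2\epsilon_0\cdot\epsilon_0^{-3/4}+\epsilon_0\le\epsilon_1$, where $\epsilon_1=3\epsilon_0^{1/4}$.

Take a unit vector $z\in Y_3$. On $(Y_1\cap\ker\beta)\times(Y_2\cap\ker\gamma)$, the matrix $\mu_3(\cdot,\cdot,z)$ equals $\alpha(z)\cdot g_1$. The two codimensions sum to less than $3D$, so (i) gives
\begin{equation}\label{kernel}
\sigma\|\alpha(z)\|\le\epsilon_1 .
\end{equation}
The same bound holds for $\beta$ on $Y_1$ and for $\gamma$ on $Y_2$. So on $Y_1\times Y_2\times\R^d$, the form $\hat\mu_3$ is within a moderate multiple of $\epsilon_1$ of $\alpha(z)\cdot g_1(x,y)$. View the latter as a matrix with columns indexed by $z$. By (i) and (ii) it has rank $k$, its $k$-th singular value is at least $\sigma^2$, and its row space is that of $\alpha$. The top $k$ right singular vectors of the estimate approximate this space as claimed. The cases of $\beta$ and $\gamma$ are the same.
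\end{proof}

Choose bases of $W_1$ and $W_2$ by declaring $\alpha$ and $\gamma$ to be matrices with orthonormal rows and the correct row spaces. Let $V_0=\ker\alpha\cap\ker\beta\cap\ker\gamma$. For $x\in\ker\beta$ and $y\in K$, only the first term of \eqref{three} remains, which gives $g_1$ on $\ker\beta\times K$. For $y\in K$ and $z\in\ker\alpha$, only the second remains. Taking $y,z\in V_0$ gives $\beta$, by a linear system that is well conditioned by (i). This in turn gives $g_1$ on $K\times\ker\alpha$.

The stacked matrix $(\alpha;\beta;\gamma)$ is well conditioned by (ii). Let $V_\alpha,V_\beta,V_\gamma$ be the ranges of the three blocks of its pseudoinverse. Then $K=V_0\oplus V_\alpha\oplus V_\beta$ and $\R^d=K\oplus V_\gamma$. On $V_\beta\times V_\alpha\times V_\alpha$, the second term of \eqref{three} is known and the third is zero, which gives $g_1$ on $V_\beta\times V_\alpha$. Finally, letting $y$ range over $V_\gamma$ gives $g_2(x,z)$ whenever the first two terms are known or zero. Altogether we know
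\begin{equation}\label{known}
\begin{aligned}
g_1&\text{ on }\R^d\times K\text{ and }K\times\R^d,\\
g_2&\text{ on }K\times K,\quad V_0\times\R^d,\quad\R^d\times V_0\quad\text{and}\quad\ker\beta\times\ker\alpha.
\end{aligned}
\end{equation}

\subsection{Synthetic words}

For $L\ge3$, the moment $\mu_L(y_1,\dots,y_L)$ depends on the words only through their \emph{local data}. These are the \emph{root values} $\alpha(y_i),\beta(y_i),\gamma(y_i)$, the matrices $R_\rho(y_i)$, and the \emph{pair values}. The pair value of positions $h<i$ is $g_1(y_h,y_i)$ if they are adjacent and $g_2(y_h,y_i)$ otherwise.

We build words one at a time. A \emph{prescription} for a new word $y$ assigns values to some of the following:
\begin{itemize}
\item its root values;
\item one pair value with each earlier word;
\item for each chain rule $\rho$, entries of $R_\rho(y)$ lying in a union of six rows and six columns.
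\end{itemize}
Our lists will have at most $2F^2$ words, so a prescription is a linear system $Ay=v$ with at most $D$ equations. We solve it by $y=A^\dagger v+\xi$, where $\xi$ is a fresh standard Gaussian on $\ker A$. If a prescription sets some root values to zero, its other functionals need only be known on the corresponding kernel.

\begin{lemma}[Synthesis]\label{lem:synth}
Consider a list of at most $2F^2$ words. Suppose that each is a vector of moderate norm plus a fresh standard Gaussian on a subspace of codimension at most $D$, where the vector and the subspace may depend on the past. With high probability, all the words have moderate norm, and at each point in the list the matrix of every prescription has independent rows and is well conditioned.
\end{lemma}

The proof is in Appendix \ref{app:ball}. The Gaussian term does not stop us from evaluating a linear function at a chosen point $v$ of a subspace: we evaluate it at $v+\xi$ and at $\xi$, in two separate lists, and subtract.

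Let $\mathcal I\subseteq[k]$ have at most six elements. A word $y$ is \emph{blank on $\mathcal I$} if the rows and columns of $R_\rho(y)$ indexed by $\mathcal I$ are zero for every known chain rule $\rho$. It is an \emph{anchor on $\mathcal I$} for the step $s\to s'$ of a known rule $\rho_0$ if the same holds after subtracting $e_{s'}e_s^\top$ from $R_{\rho_0}(y)$.

Now take a topology with a state on each internal node below the root. A sentence is \emph{tuned} to this tree on $\mathcal I$ if the following hold.
\begin{enumerate}
\item[(T1)] The pair value of two positions is $e_s$ if they form a node with state $s$. All other pair values are zero.
\item[(T2)] A word that the tree attaches by a known chain rule, with sibling state $s$ and parent state $s'$, is an anchor for that step. All other words are blank.
\item[(T3)] If a word is a child of the root and its sibling has state $s$, then the root value for its position is $e_s$. All other root values are zero.
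\end{enumerate}
These conditions amount to one prescription for each word.

\subsection{Chain rules}\label{sec:chain}

We take the groups of chain rules in the order
\[
\Jn_2,\ \Ex_1,\ \Nw_1,\ \Ex_2,\ \Nw_2,\ \Jn_3,\ \Ex_3,\ \Nw_3,\ \Jn_4,\ \dots,\ \Ex_F .
\]
In each pass, \emph{known} means belonging to an earlier group. Let the target rule $\rho$ have child type $j$ and parent type $j'$. Call $\rho$ \emph{exceptional} if it lies in $\Nw_j$ with $j\ge2$. The order has two properties.
\begin{enumerate}
\item[(a)] All chain rules with child type in $\{2,\dots,j-1\}$ are known.
\item[(b)] All chain rules with parent type less than $j'$ are known, apart from $\Jn_{j+1}$ when $\rho$ is exceptional.
\end{enumerate}

\paragraph{The test sentence.}
Lay out one position for each symbol in the string of $\rho$, except that the child phrase gets two positions if $j=1$. We name positions by their words. The child phrase consists of $x_1,\dots,x_n$, where $n=\max(j,2)$. The word attached by $\rho$ is $y$. The gaps hold $c_1,\dots,c_m$, where $m=j'-1$. Add a word $z$ at either end, in such a way that $y$ is neither first nor last. For example, the rule that joins the first two of three blocks has the test sentence $x_1\,y\,x_2\,c_1\,x_3\,z$.

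The test tree has the internal nodes
\[
S_2\subset\dots\subset S_n\subset T_0\subset\dots\subset T_m\subset[L],\qquad S_h=\{x_1,\dots,x_h\},\quad T_h=S_n\cup\{y,c_1,\dots,c_h\}.
\]
To measure entry $(s',s)$ of $R_\rho(y)$, give $S_n$ state $s$ and $T_0$ state $s'$. Let $\{a,b\}$ be one of $\{1,2\},\{3,4\},\{5,6\}$, named so that $a\ne s'$. Give the other $S_h$ state $a$ and the other $T_h$ state $b$. Tune the sentence to this tree on $\{a,b\}$, but exempt $y$ from (T3).

\begin{lemma}[Isolation]\label{lem:iso}
For such a sentence, in any grammar with real weights,
\begin{equation}\label{iso}
\mu_L=o^\top R_\rho(y)e_s+\gamma(y)\cdot\In([L]\setminus\{y\}).
\end{equation}
If $\rho$ is not exceptional, then $o=e_{s'}$. Otherwise $o=R_\kappa(c_1)^\top e_b$, where $\kappa\in\Jn_{j+1}$ is the rule that takes $T_0$ to $T_1$.
\end{lemma}

\begin{proof}
Consider a topology with a nonzero contribution. By (T1), its only node with two leaf children is $S_2$. It therefore adds the other words to $S_2$ one at a time.

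We first go up from $S_2$. Suppose that we have reached $S_h$ with $h<n$, with vector $e_a$. The next rule has child type $h$, so it is known by (a). Its column $a$ is zero for $y$ and $z$, which are blank. It is zero for each $c_i$, which is blank or an anchor from state $s'$ or $b$. It is zero for $x_i$ with $i>h+1$, which is an anchor for a rule with a different child type. Hence the next word is $x_{h+1}$. By induction the topology contains $S_n$, with vector $e_s$.

We now go down from the root. Since $\gamma(c_i)=0$, the word added last is $y$ or $z$. All the topologies that add $y$ last sum to the second term of \eqref{iso}. Otherwise the topology contains $T_m$, and the root reads the coordinate given by the state of $T_m$.

Suppose that we have come down to $T_h$ with $h\ge1$, and that coordinate $b$ is read there. The word added last to form $T_h$ is one of $y,c_1,\dots,c_h$, and the rule has parent type $j'-h$. By (b) this rule is known, unless $\rho$ is exceptional, $h=1$ and the rule lies in $\Jn_{j+1}$. In that case the word is $c_1$ and not $y$, because $c_1$ is adjacent to $S_n$ and so $S_n\cup\{c_1\}$ has at most $j$ blocks. Row $b$ of a known rule with parent type $j'-h$ is zero for $y$ and for $c_i$ with $i<h$. Hence the word is $c_h$. By induction the topology is the test tree, and its value is the first term of \eqref{iso}.
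\end{proof}

\paragraph{First pass.}
Here $y\in K$, so the second term of \eqref{iso} is zero. We choose $y$ first, then $z$, then $c_m,\dots,c_1$, then the $x_i$. All these words lie in $K$, where the pair rules and the earlier chain rules are known. For nonexceptional $\rho$, we obtain $R_\rho(y)_{s's}$ for every $y\in K$ that is blank on $\{a,b\}$.

This determines the entry on all of $K$. Indeed, any unit vector $v\in K$ is a sum $v_1+v_2+v_3$ of moderate vectors in $K$, with $v_i$ blank on $\{2i-1,2i\}$. To see this, note that each matrix entry is constrained by at most two of the three pairs. For each entry of a known rule in the first six rows or columns, assign its value at $v$ to a summand that leaves it unconstrained, and assign zero to the other two. Solve for $v_1,v_2\in K$ using (ii), and put $v_3=v-v_1-v_2$.

\paragraph{Exceptional rules.}
The group $\Nw_j$, $j\ge2$, is the first to involve $W_{j+1}$, so we must also choose a basis of that space. We use a low-rank factorization, as in spectral learning of hidden Markov models \cite{hkz}.

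Let $\rho_*\in\Nw_j$ be the rule whose new block is the second one. Draw $y_1^*,y_2^*$ as independent standard Gaussians on the space of words in $V_0$ that are blank on $[6]$. With high probability
\[
M=\bigl[R_{\rho_*}(y_1^*)\ \ R_{\rho_*}(y_2^*)\bigr]\in\R^{k\times2k}
\]
is well conditioned (Appendix \ref{app:ball}). These two words begin every list used for this group.

Given $\rho\in\Nw_j$ and $y$, we run three tests together: one for $(\rho,y)$ and one for each $(\rho_*,y_i^*)$. They share $z,c_m,\dots,c_1$, which occupy the same positions in all three. The prescriptions of the shared words set their pair values with each of $y,y_1^*,y_2^*$ to zero. The $x_i$ are built anew for each sentence.

Fix $z,c_m,\dots,c_2$. The prescription for $c_1$ is homogeneous, so its solutions form a subspace $Y$. In an orthonormal basis of $Y$, let $\Gamma$ be the matrix of $c_1\mapsto R_\kappa(c_1)^\top e_b$. The rule $\kappa$ does not occur in the prescription, and adding its row $b$ gives another prescription. So $\Gamma$ has rank $k$ and is well conditioned, by Lemma \ref{lem:synth}. Letting $s$ and $c_1$ vary, Lemma \ref{lem:iso} gives us
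\[
H=\Gamma^\top M\qquad\text{and}\qquad H_y=\Gamma^\top R_\rho(y).
\]
The row space of $H$ is that of $M$. In the first test of the group, fix an orthonormal basis $Q\in\R^{2k\times k}$ of this space. Then in every test
\begin{equation}\label{calib}
(HQ)^\dagger H_y=(MQ)^{-1}R_\rho(y).
\end{equation}
This is $R_\rho(y)$ in the well conditioned basis $MQ$ of $W_{j+1}$, which we use from now on. The decomposition $v=v_1+v_2+v_3$ again extends it to all of $K$.

\subsection{Words outside $K$}\label{sec:second}

\paragraph{Completing the pair rules.}
Take $y\in V_\gamma$ and $w\in V_\alpha$, and add to each a standard Gaussian on $V_0$. Consider the sentence $y\,c\,z\,w$, and prescribe $z$ and then $c$ as follows. All pair values other than $g_2(y,w)$ are zero. The word $z$ has $\alpha(z)=\beta(z)=0$ and $\gamma(z)=e_1$. The word $c$ lies in $V_0$, and row 1 of $R_\rho(c)$ is $e_s^\top$, where $\rho$ takes $\{1,4\}$ to $\{1,2,4\}$. These functionals are known, by \eqref{known} and the first pass.

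A contributing topology starts from $\{y,w\}$, and it adds $z$ last because $\gamma(c)=0$. Hence $\mu_4=g_2(y,w)_s$. Subtracting the known contributions of the Gaussian parts gives $g_2$ on $V_\gamma\times V_\alpha$. Then \eqref{three} on $V_\gamma\times V_\gamma\times V_\alpha$ gives $g_1$ on $V_\gamma\times V_\gamma$. This completes $g_1$, and \eqref{three} now gives all of $g_2$.

\paragraph{Second pass.}
Repeat Section \ref{sec:chain} with the same $y_i^*$ and $Q$, but let $y$ range over $\R^d$ instead of $K$. The other words still lie in $K$, and only one of their pair values is nonzero. So $\In([L]\setminus\{y\})$ involves only that pair value and chain rules on $K$, all of which the first pass found. We compute the second term of \eqref{iso} and subtract it. This gives every chain rule on all of $\R^d$.

\subsection{Phrasal rules}\label{sec:phrasal}

Take the phrasal rules in increasing order of the sum of their child types. Let $\rho$ have child types $j$ and $j'$. We measure $B_\rho(e_s,e_{s'})_{s''}$.

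Lay out the children $S,S'$ and the gaps as before. Build each child one word at a time from the left, and combine them into $T_0=S\cup S'$. If the parent of $\rho$ is the root, stop there. Otherwise add the gap words $c_1,\dots,c_m$ and a last word $z$. The sentence has at most $F+F+(F-1)+1=3F$ words.

Give $S,S',T_0$ the states $s,s',s''$. Choose distinct $a,a',b\notin\{s,s',s''\}$. Give state $a$ to the nodes below $S$, state $a'$ to the nodes below $S'$, and state $b$ to $T_1,\dots,T_m$. Tune the sentence on $\mathcal I=\{a,a',b,s,s'\}$. All chain rules are now known.

Consider a subtree with a nonzero value that grows from one of the two designated pairs by chain rules. Its vector is always a basis vector indexed by $\mathcal I$, so it takes only anchored steps and contains no blank word. The words of the other pair are blank and have zero root values. Every contributing topology therefore contains both pairs, and so has exactly one phrasal node.

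A subtree growing from the pair in $S$ must follow the test tree up to $S$, as in Lemma \ref{lem:iso}. After that it can only take words $c_i$, and each of their anchored steps lowers the type. So its type is at most $j$, with equality only if it is $S$. The same holds for $S'$.

Hence the phrasal node either uses an earlier rule or combines $S$ and $S'$. In the second case, the downward argument of Lemma \ref{lem:iso} shows that the topology is the test tree, with value $B_\rho(e_s,e_{s'})_{s''}$. We compute the total of the first case from \eqref{inside}, with the unknown rules set to zero, and subtract it from $\mu_L$. This completes the grammar.

\section{Discussion}

Crossing dependencies do not by themselves prevent unsupervised learning. When the lexical rules have high rank, short sentences determine the distribution of parse trees at every length, and that distribution can be learned in polynomial time.

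Several limitations remain. Condition (i) requires more preterminals than states, so it excludes the PCFG of \cite{hkl}, in which the same $k$ states both branch and emit. Condition (ii) fails if some entry of a chain rule is zero for every word, although an inverse-polynomial perturbation repairs this. We have not optimized the constants, and the degree of the polynomial in Theorem \ref{thm:learn} grows with $F$. Unlike the estimators of \cite{cf,clark}, ours recovers the bracketing but not the nonterminal labels, which in general are not identifiable here. Finally, it discards long sentences, which a practical method should use.

\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Primes mark the quantities of $\theta'$. By multilinearity, the two grammars have the same $\mu_L$ for $L\le3F$.

The form $\mu_3$ vanishes on $\ker\beta'\times\ker\gamma'\times\ker\alpha'$, and these codimensions sum to at most $3k$. The argument for \eqref{kernel}, with $\epsilon_1=0$, gives $\ker\alpha'\subseteq\ker\alpha$. Since $\alpha$ has rank $k$ and $\alpha'$ has $k$ rows, the kernels are equal. The same holds for $\beta$ and $\gamma$. After changing bases, we may assume that $\alpha'=\alpha$ and $\gamma'=\gamma$, with orthonormal rows.

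Run the rest of \textsc{Unmix} on $\theta$ with exact moments, and fix an outcome of the Gaussians for which it succeeds. We claim that each quantity it finds is also the corresponding quantity of $\theta'$, in suitable bases.

This follows by induction over the steps. Equation \eqref{three} holds for every grammar. Each prescription refers only to quantities found earlier, so the synthetic words satisfy it for $\theta'$ too. Lemma \ref{lem:iso} and the evaluations in Sections \ref{sec:second} and \ref{sec:phrasal} use only the prescriptions, and not nondegeneracy. For an exceptional group, the observed matrix $HQ=\Gamma'^\top M'Q$ has rank $k$. Hence $M'Q$ is invertible and $\Gamma'^\top$ is injective, so \eqref{calib} also holds for $\theta'$, in the basis $M'Q$.

Both grammars are therefore equivalent to the output of the algorithm. \qed

\section{Conditioning}\label{app:ball}

All the probabilistic estimates come from one standard net argument.

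\begin{lemma}[Small balls]\label{lem:ball}
Let $\Omega\subseteq[-1,1]^q$ and $A\ge1$. Let $X$ be a random map from $\Omega$ to a Euclidean space that is $A$-Lipschitz for the sup norm, except with probability $\delta$. Suppose that $\BP(\|X(v)\|\le r)\le(Ar)^{2q}$ for all $v\in\Omega$ and $r>0$. Then $\inf_\Omega\|X\|\ge\delta/(12A^3)$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Put $h=\delta/(12A^4)$. Cut the cube into at most $(3/h)^q$ cells of side at most $h$, and pick a point of $\Omega$ in each cell that meets $\Omega$. The probability that $\|X\|\le2Ah$ at one of these points is at most $(3/h)^q(2A^2h)^{2q}=\delta^q$. Otherwise the Lipschitz bound gives $\|X\|\ge Ah$ everywhere.
\end{proof}

A $k\times k$ matrix of rank at most 12 and norm at most 1 is $UV^\top$ with $U,V\in[-1,1]^{k\times12}$. So the low-rank coefficients of norm at most 1 are parameterized by at most $72F^2k+3k\le73F^2k$ coordinates in $[-1,1]$, with polynomial Lipschitz constant.

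\begin{proof}[Proof of Lemma \ref{lem:synth}]
The bound on the norms is a Gaussian tail bound. A linear combination of the rows of a prescription after $y_1,\dots,y_m$ has the form
\[
X(\Lambda,\lambda)=\ell_\Lambda+\sum_{h=1}^m(\lambda_h\cdot g^{(h)})y_h .
\]
Here $\Lambda$ is a low-rank coefficient, and each $g^{(h)}$ is $g_1$, $g_2$ or one of their transposes. The number of choices of the $g^{(h)}$ depends only on $F$, so we fix one choice. We show by induction on $m$ that $\|X\|\ge\tau_m$ whenever $\|(\Lambda,\lambda)\|=1$, with $1/\tau_m$ moderate. For $m=0$ this is (ii).

Choose $t\le1/2$, with $1/t$ moderate, such that $\|\lambda_m\|<t$ implies $\|(\lambda_m\cdot g^{(m)})y_m\|\le\tau_{m-1}/4$ whenever $y_m$ obeys its norm bound. For such $\lambda_m$, the induction hypothesis gives $\|X\|\ge\tau_{m-1}/4$.

Now suppose that $\|\lambda_m\|\ge t$, and condition on the past. By (i), the restriction of $\lambda_m\cdot g^{(m)}$ to a subspace of codimension at most $D$ has $2D$ singular values that are at least $\sigma t$. So $X$ has $2D$ independent Gaussian coordinates with standard deviation at least $\sigma t$, and $\BP(\|X\|\le r)\le(r/\sigma t)^{2D}$. The pairs $(\Lambda,\lambda)$ are parameterized by at most $73F^2k+2F^2k=D$ coordinates, and $X$ has a moderate Lipschitz constant. Lemma \ref{lem:ball} completes the step. There are at most $2F^2$ steps, so the bounds remain moderate.
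\end{proof}

\paragraph{The matrix $M$.}
The words $y_i^*$ are drawn from a subspace defined by root values and by six rows and columns of rules other than $\rho_*$. Fix a unit vector $o\in\R^k$. A combination of the $k$ functionals $R_{\rho_*}(y)^\top o$ has a coefficient matrix of rank at most one. By (ii), these functionals and the defining equations together form a well conditioned matrix with independent rows. So the $k$ functionals remain well conditioned on the subspace. It follows that $M^\top o$ is a Gaussian in $\R^{2k}$ whose inverse covariance has moderate norm. Lemma \ref{lem:ball} with $q=k$ shows that $1/\sigma_k(M)$ is moderate with high probability.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
First consider the perturbed rules over preterminals, before renormalization. Their entries are at most 2.

For (ii), take $X(\Lambda)=\ell_\Lambda\in\R^p$ with $\|\Lambda\|=1$. Some entry of $\Lambda$ has size at least $1/(2Fk)$. Different preterminals involve different noise variables, so the $p$ coordinates of $X$ are independent, each with density at most $2Fk/\eta$. Since $p\ge2D$, Lemma \ref{lem:ball} applies with $q=D$ and $A=\operatorname{poly}(p/\eta)$.

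For (i), take $X(\lambda,U,V)=\lambda\cdot g_j-UV^\top$, with $\|\lambda\|=1$ and with $U,V\in\R^{p\times3D}$ having entries of size at most $2p^2$. This range includes the best rank-$3D$ approximation of $\lambda\cdot g_j$. The $p^2$ entries of $X$ are independent, each with density at most $\sqrt k/\eta$. There are $q=k+6pD$ parameters, and $p^2\ge2q$. After rescaling $U$ and $V$, Lemma \ref{lem:ball} bounds the distance from $\lambda\cdot g_j$ to the matrices of rank at most $3D$ from below, uniformly in $\lambda$. That distance is at most $\sqrt p\,\sigma_{3D}(\lambda\cdot g_j)$.

Renormalization divides the productions of each state, and of the start symbol, by a number in $[1,3p^2]$. This amounts to rescaling the coordinates of the vectors $\lambda$ and the rows of the $\Lambda_\rho$. It preserves ranks and costs a factor of at most $3p^2$. Composing with $O^\top$ multiplies the lower bound by $\sigma_p(O)^2$ in (i) and by $\sigma_p(O)$ in (ii), and $\sigma_p(O)\le1$.
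\end{proof}

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

The empirical sentence frequencies have total mean squared error at most $1/N$. So with probability at least $1-\delta/2$, all the empirical moments are within $\epsilon_0=\sqrt{2/(\delta N)}$ of the true ones. Call a quantity \emph{small} if it is at most a moderate multiple of $\epsilon_0^{1/4}$. For polynomial $N$, each small quantity below is less than $\epsilon$ divided by any required moderate quantity.

We use two standard perturbation bounds \cite{ss}. If $A$ has full rank and $\|\Delta\|\le1/(2\|A^\dagger\|)$, then $\|(A+\Delta)^\dagger-A^\dagger\|=O(\|A^\dagger\|^2\|\Delta\|)$. If $A$ has rank $k$, then the projectors onto the top $k$ right singular vectors of $A$ and of $A+\Delta$ differ by $O(\|\Delta\|/\sigma_k(A))$.

Divide the algorithm into stages: Section \ref{sec:three}, each group of chain rules in each pass, the completion of the pair rules, and each value of $j+j'$ for the phrasal rules. There are $O(F)$ stages. We show by induction that after each stage, every estimate is within a small error of the true quantity in well conditioned bases of the $W_j$.

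\paragraph{The first stage.}
By Lemma \ref{lem:shrink}, the estimates of the three row spaces have small error. Project the orthonormal rows chosen for $\alpha$ and $\gamma$ onto the true row spaces. The results are $\alpha$ and $\gamma$ in well conditioned bases of $W_1$ and $W_2$. The rest of Section \ref{sec:three} is a bounded number of products and pseudoinverses of well conditioned matrices.

\paragraph{Synthetic words.}
We store a partly known functional composed with the projection onto its known part, in the decomposition $V_0\oplus V_\alpha\oplus V_\beta\oplus V_\gamma$. In a prescription, this subtracts moderate multiples of root values that are prescribed to be zero. That row operation preserves both the solutions and the conditioning.

By induction, the estimated matrix $\hat A$ of a prescription is a small perturbation of this true matrix. We use $\hat A^\dagger v$ plus a Gaussian on $\ker\hat A$. The resulting word meets the hypothesis of Lemma \ref{lem:synth}, and it satisfies the true prescription up to a small error. The decomposition $v=v_1+v_2+v_3$ is handled in the same way.

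\paragraph{Test sentences.}
Overwrite the prescribed entries in the true local data of a test sentence with their intended values. This is a small change. Lemma \ref{lem:iso} and the evaluations in Sections \ref{sec:second} and \ref{sec:phrasal} concern only the local data, so they now hold exactly. The moment and the terms that we subtract are polynomials of degree at most $3F$ in the local data and the phrasal rules. They have moderately many terms, and all their arguments are moderate. Each measurement therefore has small error.

\paragraph{Exceptional groups.}
Define $\Gamma$ and $M$ using the true rules and the subspaces that the algorithm actually used. The equations of those subspaces are small perturbations of the true ones, so both matrices are still well conditioned. Take $Q$ to be the top $k$ right singular vectors of the first estimate of $H$. Then $MQ$ is well conditioned, and we use it as the basis of $W_{j+1}$. Equation \eqref{calib} holds exactly for this $Q$, so its estimated version has small error.

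\medskip
This completes the induction. The algorithm builds polynomially many lists of words, so a union bound keeps the total failure probability below $\delta$. Each moment query is an average over the sample, and all the other operations are linear algebra in polynomial dimension. Undoing the changes of basis gives a grammar $\theta+\Delta$ that is equivalent to $\hat\theta$ and has $\|\Delta\|_1\le\epsilon$.

For the last claim, the weights of a derivation under $\theta+\Delta$ and $\theta$ differ by at most its weight under $\theta+|\Delta|$ minus its weight under $\theta$. This difference is nonnegative for partial derivations as well. Rewrite in depth-first order, and stop after $n$ productions or on termination. The stopped derivations include all derivations of sentences with at most $n$ words. Their total weight is 1 under $\theta$ and at most $(1+\epsilon)^n$ under $\theta+|\Delta|$. Summing the differences gives the stated bound. \qed

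\end{document}
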